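\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Lmax}{L_{\max}}

\title[A Short Convergence Proof for Adaptive SGD]
{A Short Convergence Proof for Stochastic Gradient Descent
with Adaptive Step Sizes in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This note gives a short proof of the convergence theorem of K\"ohne, Kreis,
Schiela and Herzog for stochastic gradient descent (SGD) with adaptive step
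sizes. Their step size minimizes a quadratic descent bound, so inside that bound
it may be replaced by any number. This yields one linear recursion, from which
both the $O(1/k)$ rate and the linear rate under interpolation follow, with
better constants and under a weaker moment assumption.
\end{abstract}

\maketitle

\section{Introduction}

Stochastic gradient descent (SGD), which goes back to \citet{RM}, minimizes a
mean
\[
  F(w)=\int_\Omega f_\xi(w)\,\mathrm{d}P(\xi)
\]
by drawing independent samples $\xi_k\sim P$ and following their gradients. For
$L$-smooth and $\mu$-strongly convex $F$, \citet{KKSH} study the iteration
\begin{equation}\label{eq:sgd}
  w_{k+1}=w_k-\alpha_k\nabla f_{\xi_k}(w_k),
  \qquad
  \alpha_k=\frac{\norm{\nabla F(w_k)}^2}{L\,M(w_k)},
\end{equation}
where $M(w)\coloneqq\E_\xi\norm{\nabla f_\xi(w)}^2$. Coordinatewise rules of a
similar form appear in \citet{SZL} and in \citet{BH}, whose Theorem~1 gives a
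rate of $O(1/k)$ for their rule.

\subsection{The Two Convergence Regimes}\label{sub:regimes}

Let $w^\star$ be the minimizer of $F$, and write
\[
  D_k\coloneqq F(w_k)-F(w^\star),\qquad
  d_k\coloneqq\E[D_k],\qquad
  V_0\coloneqq M(w^\star).
\]
The main theorem of \citet[Section~3.1]{KKSH} has two parts. In the
non-interpolating case $V_0>0$, there is $k_0\in\mathbb{N}$ such that
\begin{equation}\label{eq:old1}
  d_k\le\frac{L}{\mu^2}\,\frac{C}{k-k_0}\quad\text{for all }k>k_0,
  \qquad\text{where } C=\sup_k M(w_k).
\end{equation}
Here $C$ is understood as a deterministic bound on the random variables
$M(w_k)$, which is how the original proof uses it. In the interpolating case
$V_0=0$, if almost every $f_\xi$ is convex and $\Lmax$-smooth, then
\begin{equation}\label{eq:old2}
  d_k\le\Bigl(1-\frac{\mu^2}{2L\Lmax}\Bigr)^k D_0 .
\end{equation}

\subsection{Known Proof Strategies}

Three lines of argument are relevant here.

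\subsubsection{Lower Bounds on the Step Size}\label{sub:known}

The original proof starts from $\E_{\xi_k}[D_{k+1}]\le(1-\mu\alpha_k)D_k$. Its
difficulty is that $\alpha_k$ and $D_k$ are dependent random variables. For
\eqref{eq:old1}, it bounds $\alpha_k$ from below by a multiple of $D_k$ and
applies Jensen's inequality to reach $d_{k+1}\le d_k-c\,d_k^2$. This recursion
is relaxed to an exponential one and solved by two lemmas, which involve a
calculus estimate, an induction with two cases, and a search for $k_0$. For
\eqref{eq:old2}, a second lower bound on $\alpha_k$ is derived from a variance
estimate quoted from \citet{GG}.

The two lemmas can be replaced by the textbook device of passing to $1/d_k$; see
\citet[Section~2.1.5]{Nes}, and \citet{OP} for its use with a stochastic Polyak
step size. This is the shortest version of the existing argument that we know.
It still needs both step size bounds, Jensen's inequality and a nonlinear
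recursion. Adaptive step sizes are also the subject of the dissertation of
\citet{Koe}, whose proofs we have not been able to consult.

\subsubsection{Prescribed Step Sizes}

For deterministic step sizes, the recursion for $d_k$ is linear.
\citet[Theorem~4]{KNS} solve it by telescoping and obtain
$d_k\le LC/(2\mu^2k)$ for a schedule that depends on $\mu$. The telescoping
weights we use below are those of \citet{LSB}. These results do not cover the
random step sizes in \eqref{eq:sgd}.

\subsubsection{Comparison Arguments}

In deterministic optimization, exact line search is analyzed by noting that it
does at least as well as the step size $1/L$; see, e.g., the comment after
Theorem~1 in \citet{KNS}. For SGD, \citet{ZCO} learn step sizes online from a
sampled descent bound and compare them with one constant step size through a
regret estimate.

\subsection{Our Contribution}

We apply the comparison idea to \eqref{eq:sgd}, with a comparison step size that
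may change with $k$. This removes $\alpha_k$ from the analysis before any
expectation over the past is taken, and leaves the linear recursion known from
prescribed step sizes. The ingredients are thus classical. Our observation is
that, in this order, they prove both parts of the theorem with no bound on
$\alpha_k$, no Jensen inequality and no nonlinear recursion.

The shorter argument also gives more. We obtain $k_0=1$, gain a factor of two in
both \eqref{eq:old1} and \eqref{eq:old2}, and need $M(w_k)$ to be bounded only
in the mean.

\subsection{Outline}

Section~\ref{sec:setting} fixes the assumptions and derives the two standard
inequalities we use. Section~\ref{sec:convergence} contains the proof, and
Section~\ref{sec:discussion} comments on its scope. Appendix~\ref{sec:sharp},
which the proof does not use, shows that the constants are sharp.

\section{Problem Setting}\label{sec:setting}

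We work in the setting of \citet{KKSH}. Let $X\ne\{0\}$ be a real Hilbert space
with inner product $(\cdot,\cdot)$. Gradients are taken with respect to this
inner product, so $\norm{\nabla f(w)}=\norm{f'(w)}_{X^*}$ and preconditioning is
included. Let $(\Omega,P)$ be a probability space, and let
$f_\xi\colon X\to\R$ be differentiable functions with finite mean $F$.

As in that work, the sampled gradients are unbiased,
$\E_\xi[\nabla f_\xi(w)]=\nabla F(w)$, and we take for granted the measurability
and the finiteness of $M(w_k)$ that \eqref{eq:sgd} presupposes. The initial
point $w_0$ is fixed. If $M(w_k)=0$, then $\nabla F(w_k)=0$ and we set
$\alpha_k=0$. We write $\E_{\xi_k}$ for the expectation over $\xi_k$ alone and
$\E$ for the expectation over all samples.

\begin{definition}
A differentiable function $f\colon X\to\R$ is \emph{$L$-smooth} and
\emph{$\mu$-strongly convex}, respectively, if for all $u,w\in X$,
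\[
  \norm{\nabla f(u)-\nabla f(w)}\le L\norm{u-w},
  \qquad
  (\nabla f(u)-\nabla f(w),u-w)\ge\mu\norm{u-w}^2 .
\]
The problem of minimizing $F$ is called
\begin{enumerate}
\item \emph{$(\mu,L)$-feasible} if $F$ has both properties with $0<\mu\le L$;
\item \emph{pointwise $(\mu_\xi,L_\xi)$-feasible} if almost every $f_\xi$ has
  both properties with constants $0\le\mu_\xi\le L_\xi$, and
  $\Lmax\coloneqq\operatorname{ess\,sup}_\xi L_\xi<\infty$.
\end{enumerate}
\end{definition}

A $(\mu,L)$-feasible problem has a unique minimizer $w^\star$. If it is also
pointwise feasible, then $\nabla F$ is an average of $\Lmax$-Lipschitz maps, and
hence $\mu\le\Lmax$.

Let $f$ be $L$-smooth and $\mu$-strongly convex with $\mu\ge0$. For $s\in[0,1]$,
the number $(\nabla f(w+sv)-\nabla f(w),v)$ lies between $\mu s\norm{v}^2$ and
$Ls\norm{v}^2$. Integration over $s$ gives
\begin{equation}\label{eq:taylor}
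  \frac{\mu}{2}\norm{v}^2
  \le f(w+v)-f(w)-(\nabla f(w),v)
  \le\frac{L}{2}\norm{v}^2 .
\end{equation}
For $f=F$ and $v=w^\star-w$, the lower bound yields the usual
Polyak--{\L}ojasiewicz inequality,
\begin{equation}\label{eq:pl}
  F(w)-F(w^\star)
  \le-(\nabla F(w),v)-\frac{\mu}{2}\norm{v}^2
  \le\frac{1}{2\mu}\norm{\nabla F(w)}^2 .
\end{equation}

\section{Step Size Comparison and Convergence to Optimality}
\label{sec:convergence}

We first show that the adaptive iteration satisfies the descent estimate of
every deterministic step size $t$. Each convergence rate then corresponds to one
choice of $t$.

\begin{lemma}[Step Size Comparison]\label{lem:comparison}
For a $(\mu,L)$-feasible problem, the iterates \eqref{eq:sgd} satisfy
$d_k\le D_0$ and
\begin{equation}\label{eq:key}
  d_{k+1}\le(1-2\mu t)\,d_k+\frac{Lt^2}{2}\,\E[M(w_k)]
  \qquad\text{for all }k\ge0\text{ and }t>0 .
\end{equation}
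\end{lemma}

\begin{proof}
The step size $\alpha_k$ minimizes the quadratic
\[
  q(t)\coloneqq D_k-t\,\norm{\nabla F(w_k)}^2+\frac{Lt^2}{2}\,M(w_k).
\]
Apply the upper bound in \eqref{eq:taylor} to $F$ at $w_k$ with
$v=-\alpha_k\nabla f_{\xi_k}(w_k)$, and average over $\xi_k$, which is
independent of $w_k$ and $\alpha_k$. For every $t\ge0$ we get
\[
  \E_{\xi_k}[D_{k+1}]
  \le q(\alpha_k)\le q(t)
  \overset{\eqref{eq:pl}}{\le}(1-2\mu t)\,D_k+\frac{Lt^2}{2}\,M(w_k).
\]
Now take expectations. The case $t=0$ shows $d_k\le D_0<\infty$ for all $k$, and
the case $t>0$ is \eqref{eq:key}.
\end{proof}

\subsection{Convergence Analysis}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let the iteration \eqref{eq:sgd} be applied to a $(\mu,L)$-feasible problem.
\begin{enumerate}
\item If $\bar C\coloneqq\sup_{k\ge1}\E[M(w_k)]$ is finite, then
  \[
    d_k\le\frac{L\,\bar C}{2\mu^2k}\qquad\text{for all }k\ge2 .
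  \]
\item If $V_0=0$ and the problem is pointwise $(\mu_\xi,L_\xi)$-feasible, then
  \[
    d_k\le\Bigl(1-\frac{\mu^2}{L\Lmax}\Bigr)^kD_0\qquad\text{for all }k\ge0 .
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) In step $j\ge1$, choose $t=\frac{1}{\mu(j+1)}$ in \eqref{eq:key}, so that
$1-2\mu t=\frac{j-1}{j+1}$. Multiplication by $j(j+1)$ gives
\[
  j(j+1)\,d_{j+1}\le(j-1)j\,d_j+\frac{L\bar C}{2\mu^2}.
\]
Sum over $j=1,\dots,k-1$ and divide by $(k-1)k$.

(2) Since $V_0=0$, almost every $f_\xi$ is stationary at $w^\star$ and, being
convex, minimal there. The upper bound in \eqref{eq:taylor} for $f_\xi$, with
$v=-\nabla f_\xi(w)/\Lmax$, therefore gives
\[
  f_\xi(w^\star)\le f_\xi(w+v)
  \le f_\xi(w)-\frac{\norm{\nabla f_\xi(w)}^2}{2\Lmax}.
\]
Averaging over $\xi$, as in \citet{JZ}, we find
\begin{equation}\label{eq:growth}
  M(w)\le2\Lmax\bigl(F(w)-F(w^\star)\bigr).
\end{equation}
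Thus \eqref{eq:key} implies $d_{k+1}\le(1-2\mu t+L\Lmax t^2)\,d_k$. For
$t=\frac{\mu}{L\Lmax}$, the factor equals $1-\frac{\mu^2}{L\Lmax}\in[0,1)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains the theorem stated in
Section~\ref{sub:regimes}. Indeed, $M(w_k)\le C$ implies $\bar C\le C$, so
part~(1) gives \eqref{eq:old1} with $k_0=1$. This holds whether or not the
supremum defining $C$ includes $k=0$, and for $C=\infty$ there is nothing to
prove. Part~(2) gives \eqref{eq:old2} because its contraction factor is smaller.
\end{remark}

\begin{remark}
For a problem that is also pointwise feasible and has $V_0<\infty$, the
assumption of part~(1) holds automatically. The functions
$f_\xi-(\nabla f_\xi(w^\star),\cdot\,)$ have mean $F$ and satisfy the hypotheses
of part~(2). Applying \eqref{eq:growth} to them recovers the known bound
\[
  M(w)\le2\,\E_\xi\norm{\nabla f_\xi(w)-\nabla f_\xi(w^\star)}^2+2V_0
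  \le4\Lmax\bigl(F(w)-F(w^\star)\bigr)+2V_0 .
\]
Since $d_k\le D_0$, we conclude that $\bar C\le4\Lmax D_0+2V_0$.

In contrast, a finite almost sure bound $C$ need not exist. For
$f_\xi(w)=\frac12w^2+\xi w$ on $\R$, with standard normal $\xi$ and $w_0\ne0$,
the iterate $w_1$ is a nondegenerate Gaussian, and $M(w_1)=w_1^2+1$ is
unbounded.
\end{remark}

The comparison loses nothing in the absolute constants.

\begin{proposition}\label{prop:sharp}
The factor $\frac12$ in Theorem~\ref{thm:main}\,(1) cannot be replaced by a
smaller absolute constant. For every contraction factor in $(0,1)$, there is a
problem for which Theorem~\ref{thm:main}\,(2) holds with equality.
\end{proposition}

\begin{proof}
See Appendix~\ref{sec:sharp}.
\end{proof}

\section{Discussion}\label{sec:discussion}

The only property of the adaptive step size used above is
$q(\alpha_k)\le q(t)$. The algorithm never sees $t$, so $t$ may depend on $\mu$,
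on $\Lmax$ and on the noise regime. This explains why a rule that knows none of
these achieves, in each regime, the bound of a schedule tuned to it. Strong
convexity of $F$ enters the recursion only through \eqref{eq:pl}.

Like the original theorem, our result concerns the exact step sizes
\eqref{eq:sgd}. We make no claim about the practical algorithm of \citet{KKSH},
in which $L$ and the moments of the gradient are estimated during the run.

\appendix

\section{Proof of the Sharpness of the Constants}\label{sec:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
For part~(1), let $X=\R^{n+1}$ with orthonormal basis $e_0,\dots,e_n$, and let
$\xi$ be uniform on $\{\pm e_1,\dots,\pm e_n\}$. Take
$f_\xi(w)=\frac12\norm{w}^2+(\xi,w)$ and $w_0=re_0$ with $r>0$. Then $\mu=L=1$
and $M(w)=1+\norm{w}^2$, so $d_k\le D_0$ gives $\bar C\le1+r^2$. The iteration
reads
\[
  w_{j+1}=\frac{w_j-\norm{w_j}^2\,\xi_j}{1+\norm{w_j}^2}.
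\]
Let $A$ be the event that $\xi_0,\dots,\xi_{k-1}$ are pairwise orthogonal. On
$A$ we have $\xi_j\perp w_j$ for $j<k$, and therefore
$\norm{w_{j+1}}^{-2}=\norm{w_j}^{-2}+1$. Consequently,
\[
  \frac{k\,d_k}{\bar C}\ge\frac{k\,\mathbb{P}(A)}{2\,(k+r^{-2})(1+r^2)} .
\]
For fixed $k$, we have $\mathbb{P}(A)\to1$ as $n\to\infty$. Letting next
$k\to\infty$ and then $r\to0$, the right-hand side tends to $\frac12$.

For part~(2), let $X=\R$ and $f_\xi(w)=\frac12\xi w^2$, where $\xi=1$ with
probability $p\in(0,1)$ and $\xi=0$ otherwise. Then $\mu=L=p$, $\Lmax=1$ and
$V_0=0$. Moreover, $\alpha_k=1$ whenever $w_k\ne0$. Hence
$w_{k+1}=(1-\xi_k)w_k$ and $d_k=(1-p)^kD_0$, where $p=\mu^2/(L\Lmax)$.
\end{proof}

\end{document}
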